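\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Med}[1]{\left\langle #1 \right\rangle}
\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\csum}{\mathop{{\sum}^{\circ}}}
\newtheorem{teo}{Theorem}

\title{A short proof of the Guerra-Toninelli central limit theorem
for the Sherrington-Kirkpatrick spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guerra and Toninelli proved that, in the high temperature region defined by
their quadratic replica coupling condition, the overlaps of the
Sherrington-Kirkpatrick model have jointly Gaussian fluctuations of size
$1/\sqrt N$. We give a short, self-contained proof, valid in the whole of that
region, and include the companion theorem for the free energy. The Gaussian
limit is deduced from a second moment bound alone. The cavity equations for any
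number of replicas are written as a single relation, which is solved,
covariances included, by summing it twice over the replica indices.
\end{abstract}

\section{Introduction}

The subject of this note is the Sherrington-Kirkpatrick spin glass \cite{sk},
at values of the temperature and of the external field for which the overlap of
two replicas concentrates around its replica symmetric value. Without external
field, the fluctuations in this regime were determined in \cite{alr},
\cite{cn}. A field makes the problem harder, because the overlaps of different
pairs of replicas remain correlated in the limit. Their covariances were
computed by Guerra \cite{sumrules}, on the assumption that the limit is
Gaussian.

We know of two proofs of the joint central limit theorem in a field. That of
Guerra and Toninelli \cite{gt} covers the region $t<t_c$ recalled in Section
\ref{results}. It starts from the estimates of \cite{quadratic}, turns them into
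exponential inequalities by concentration of measure, and applies a cavity
expansion taken from \cite{talaRSB}. This leads to a linear system for the
characteristic function, whose size grows with the number of replicas and whose
matrix is not written down. Possible singular temperatures then need a separate
argument, and the covariances are imported from \cite{sumrules}.

The other proof is Talagrand's \cite[Sections 1.8 and 1.10]{book}, given at
sufficiently high temperature. It uses bounds on all moments of the overlap,
splits each overlap into components of three types, and computes their mixed
moments by successive inductions. The same route was followed in \cite{sw} for
more general spins.

Recently, Lopatto \cite{lopatto} established replica symmetry up to the
Almeida-Thouless line, for a positive deterministic field. Strictly above that
line, Kusuoka and Nakajima \cite{kn} proved that the mean square deviation of
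the overlap is $O(1/N)$. By a cavity argument, they deduced the central limit
theorem for a single overlap.

Here we prove the theorem of \cite{gt} in full, from Gaussian integration by
parts and elementary inequalities. Two things make the proof short. First, we
only expand observables which grow at most linearly in the overlaps, so that
every remainder is bounded by the second moment. Concentration of measure and
higher moments are not needed. Second, we write integration by parts in terms of
a centered sum over replicas, which vanishes on constants. All the cavity
equations then become the single relation (\ref{cavity}), and summing it twice
gives a triangular system of three equations, whatever the number of replicas.
Its solution yields the Gaussian law and the covariances together, with no
induction and no exceptional temperatures.

The tools themselves are known. The interpolation of Section \ref{second} is
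from \cite{sumrules}, and the quadratic coupling is from \cite{quadratic}. The
interpolation on the last spin, with its comparison estimates, is Talagrand's
\cite[Sections 1.6 and 1.8]{book}. The plan of deriving a differential equation
for the characteristic function, and the argument for the free energy, are those
of \cite{gt}. The centered sum is a rigorous form of the physicists' sum over
$n\to0$ replicas (compare \cite{mpv}, \cite{ac}), and the algebra of Section
\ref{clt} parallels the stability computation of de Almeida and Thouless
\cite{at}. Our contribution is to combine them into a direct proof of the joint
limit theorem.

Section \ref{model} fixes the notation, and Section \ref{results} contains the
statements. The second moment bound is proved in Section \ref{second}, and the
cavity relation in Section \ref{sec:cavity}. Sections \ref{clt} and \ref{free}
complete the proofs for the overlaps and for the free energy. Section \ref{end}
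collects some final comments.

\section{The model}
\label{model}

Fix $t\ge0$, $x\ge0$ and $h\in\mathbb R$. A configuration
$\sigma\in\{-1,1\}^N$ has Boltzmann factor $e^{H(\sigma)}$, where
\begin{equation}
\label{H}
H(\sigma)=\sqrt{\frac tN}\sum_{i<j}J_{ij}\sigma_i\sigma_j
+\sum_i(h+\sqrt x\,J_i)\sigma_i
\end{equation}
and the $J_{ij}$, $J_i$ are independent, with standard Gaussian law $\mu$. Thus
$t=\beta^2$, and our $h$ is the $\beta h$ of \cite{gt}. Let
$Z=\sum_\sigma e^{H(\sigma)}$. We write $\Omega$ for the Gibbs average over
independent replicas $\sigma^1,\sigma^2,\ldots$ with the same disorder, $E$ for
the disorder average, and $\med{\cdot}=E\,\Omega(\cdot)$.

Let $\bar q$ solve the replica symmetric equation
$$
\bar q=\int m^2\,d\mu,\qquad\mbox{where}\quad
m(z)=\tanh(h+z\sqrt{x_0}),\quad x_0=x+t\bar q .
$$
Uniqueness of the solution will play no role. The overlaps and their rescaled
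fluctuations are
$$
q_{ab}=\frac1N\sum_i\sigma^a_i\sigma^b_i,\qquad
\xi_{ab}=\sqrt N\,(q_{ab}-\bar q).
$$

We shall twice let the variances of the random terms in (\ref{H}) be affine
functions of a parameter $\theta$. Denote by $V(\sigma,\sigma')$ the
$\theta$-derivative of the covariance of $H(\sigma)$ and $H(\sigma')$, and put
$V_{ab}=V(\sigma^a,\sigma^b)$. If $\Phi$ is smooth, with bounded first and
second derivatives, Gaussian integration by parts gives the standard formula
\begin{equation}
\label{ibp}
\frac d{d\theta}E\,\Phi(H)=\frac12\sum_{\sigma,\sigma'}V(\sigma,\sigma')\,
E\,\partial_\sigma\partial_{\sigma'}\Phi(H),\qquad
\partial_\sigma=\frac{\partial}{\partial H(\sigma)} .
\end{equation}
For a function of $\ln Z$ it reads, on any finite configuration space,
\begin{equation}
\label{ibplog}
\frac d{d\theta}E\,\Phi(\ln Z)=\frac12E\left[\Phi'(\ln Z)\,\Omega(V_{11}-V_{12})
+\Phi''(\ln Z)\,\Omega(V_{12})\right].
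\end{equation}

\section{The high temperature region and the limit theorems}
\label{results}

For $\rho\in\mathbb R$, let
$$
g_\rho(z)=\ln\left(\cosh\rho+m(z)^2\sinh\rho\right)-\rho\,\bar q .
$$
As in \cite{gt}, $t_c=t_c(x_0,h)$ is the largest number for which
\begin{equation}
\label{tc}
\int g_\rho\,d\mu\le\frac{\rho^2}{2t_c}\qquad\mbox{for all }\rho\in\mathbb R .
\end{equation}
Put $q_4=\int m^4\,d\mu$ and
$$
Y_0=1-2\bar q+q_4,\qquad D_0=\bar q-q_4,\qquad C_0=q_4-\bar q^2,\qquad
\kappa=Y_0-2D_0 .
$$
The first three of these numbers are nonnegative. The left side of (\ref{tc})
vanishes at $\rho=0$, together with its first derivative. Its second derivative
is at most $1$, and equals $1-q_4\ge Y_0>0$ at $\rho=0$. Hence
$1\le t_c\le1/Y_0$, and
\begin{equation}
\label{stable}
t<t_c\quad\Longrightarrow\quad t\kappa\le tY_0<1 .
\end{equation}
Whenever $tY_0<1$, which is the strict Almeida-Thouless condition, define
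\begin{equation}
\label{YDC}
\begin{gathered}
Y=\frac{Y_0}{1-tY_0},\qquad D=\frac{D_0}{(1-tY_0)(1-t\kappa)},\\
C=\frac1{(1-t\kappa)^2}\left(C_0+\frac{4tD_0^2}{1-tY_0}\right),
\end{gathered}
\end{equation}
and, for $a\ne b$ and $c\ne d$,
\begin{equation}
\label{L}
L_{ab,cd}=Y(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})
+D(\delta_{ac}+\delta_{ad}+\delta_{bc}+\delta_{bd})+C .
\end{equation}
The main theorem of \cite{gt} is the following.

\begin{teo}
\label{main}
Let $t<t_c(x_0,h)$. For every $s\ge2$, the law of $(\xi_{ab})_{1\le a<b\le s}$
under $\med{\cdot}$ converges, as $N\to\infty$, to the centered Gaussian law with
covariance matrix $L$. That is, the limiting covariance of two rescaled overlaps
is
$$
A=Y+2D+C,\qquad B=D+C,\qquad\mbox{or}\qquad C,
$$
according to whether they have two, one or no replicas in common.
\end{teo}

These are the covariances of \cite{gt}. To see this, take there
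$d_0=D_0/(Y_0\kappa)$ and $c_0=C_0Y_0^2/D_0^2-4Y_0$. Then
$$
R\equiv\frac{d_0}{Y_0^{-1}+2d_0-t}=\frac{D_0}{Y_0(1-t\kappa)},\qquad
D=RY,\qquad C=R^2(4Y+c_0),
$$
and at $t=0$ one has $A=1-\bar q^2$, $B=\bar q-\bar q^2$, $C=q_4-\bar q^2$, as
required. Formulas (\ref{YDC}) also cover the degenerate cases of that
parametrization, namely $D_0=0$ (where $d_0=C_0=0$) and $\kappa=0$ (where $d_0$
is infinite).

The companion result of \cite{gt} concerns the free energy. Let
$\ell(z)=\ln(2\cosh(h+z\sqrt{x_0}))$ and
$\bar\alpha=\int\ell\,d\mu+t(1-\bar q)^2/4$.

\begin{teo}
\label{teofree}
Let $t<t_c(x_0,h)$. Then $(\ln Z-N\bar\alpha)/\sqrt N$ converges in distribution
to a centered Gaussian variable of variance ${\rm Var}_\mu(\ell)-t\bar q^2/2$.
\end{teo}

\section{Second moment of overlap fluctuations}
\label{second}

For $0\le\tau\le t$, a subscript $\tau$ will refer to the model with $(t,x)$
replaced by $(\tau,x_0-\tau\bar q)$. We keep $\bar q$ and $x_0$ fixed. This is
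the original model at $\tau=t$, and its sites are independent at $\tau=0$. Along
this path,
\begin{equation}
\label{Vpath}
V_{ab}=\frac12(Nq_{ab}^2-1)-N\bar q\,q_{ab}=\frac12(\xi_{ab}^2-N\bar q^2-1).
\end{equation}
The next bound is quoted in \cite{gt} from \cite{quadratic}. We give a complete
proof.

\begin{teo}
\label{bound}
If $t<t_c(x_0,h)$, then $\med{\xi_{12}^2}_\tau$ is bounded uniformly in $N$ and
in $0\le\tau\le t$.
\end{teo}

Fix $\lambda\in(t,t_c)$ and set
$$
G(\tau)=E\ln\Omega_\tau\left(e^{(\lambda-\tau)\xi_{12}^2/2}\right)
=E\ln\tilde Z_\tau-2E\ln Z_\tau .
$$
Here $\tilde Z_\tau$ is the partition function of two replicas coupled by the
term $(\lambda-\tau)\xi_{12}^2/2$. Let $\med{\cdot}^\sim_\tau$ be the quenched
average over two copies $(\sigma^1,\sigma^2)$, $(\sigma^3,\sigma^4)$ of the
coupled system. Applying (\ref{ibplog}) to both systems, and then using
(\ref{Vpath}), we get
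\begin{align*}
G'(\tau)&=\Med{V_{11}+V_{12}-2V_{13}-\tfrac12\xi_{12}^2}^\sim_\tau
-\med{V_{11}-V_{12}}_\tau\\
&=\tfrac12\med{\xi_{12}^2}_\tau-\med{\xi_{13}^2}^\sim_\tau
\ \le\ \tfrac12\med{\xi_{12}^2}_\tau\ \le\ \frac{G(\tau)}{\lambda-\tau},
\end{align*}
where the last step is Jensen's inequality. So $(\lambda-\tau)G(\tau)$ is
nonincreasing, and
$$
\med{\xi_{12}^2}_\tau\le\frac{2\lambda}{(\lambda-t)^2}\,G(0).
$$

It remains to bound $G(0)$. Moving $E$ inside the logarithm, as in
\cite{latala}, would replace (\ref{tc}) by its annealed version. To reach $t_c$,
we compare instead the empirical law of the $J_i$ with $\mu$. Let
$p(z)=\mu((-\infty,z])$ and
$$
W=\int_{\mathbb R}\Big|\frac1{\sqrt N}\sum_i
\left(\mathbf 1_{\{J_i\le z\}}-p(z)\right)\Big|\,dz .
$$
By Minkowski's inequality, $(EW^2)^{1/2}\le\int\sqrt{p(1-p)}\,dz<\infty$.
Moreover,
$$
|g_\rho'(z)|=2\sqrt{x_0}\,\frac{(1-m^2)\,|m\tanh\rho|}{1+m^2\tanh\rho}
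\le2\sqrt{x_0}\,|\rho| .
$$
An integration by parts in $z$ therefore shows that $\sum_ig_\rho(J_i)$ differs
from $N\int g_\rho\,d\mu$ by at most $2\sqrt{x_0N}\,|\rho|\,W$. Taking
$\rho=r/\sqrt N$ and using (\ref{tc}), we obtain for all real $r$
$$
\ln\Omega_0\left(e^{r\xi_{12}}\right)=\sum_ig_\rho(J_i)
\le\frac{r^2}{2t_c}+2\sqrt{x_0}\,|r|\,W .
$$
Let $\delta=1-\lambda/t_c>0$. Since
$2\sqrt{\lambda x_0}\,|z|W\le\delta z^2/4+4\lambda x_0W^2/\delta$, it follows
that
$$
\Omega_0\left(e^{\lambda\xi_{12}^2/2}\right)
=\int\Omega_0\left(e^{z\sqrt\lambda\,\xi_{12}}\right)d\mu(z)
\le\sqrt{2/\delta}\;e^{4\lambda x_0W^2/\delta}.
$$
The expected logarithm of the right side is bounded uniformly in $N$.
\hfill$\Box$

\section{The cavity method with centered sums}
\label{sec:cavity}

If a sequence $y_1,y_2,\ldots$ is constant for $a>n$, we define its
{\em centered sum} by
$$
\csum_a y_a=\sum_{a=1}^n(y_a-y_{n+1}).
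$$
This does not depend on the choice of $n$. It is linear, and it is the ordinary
sum for sequences of finite support. We also put
$\csum_{b\ne a}y_b=\csum_by_b-y_a$, in which the value of $y_a$ is irrelevant.
Thus
\begin{equation}
\label{rules}
\csum_a1=0,\qquad\csum_{b\ne a}1=-1,
\end{equation}
as though the number of replicas were zero. For a symmetric array
$(y_{ab})_{a\ne b}$, invariant under permutations of the indices larger than
$n$, let
$$
y_{a\bullet}=\csum_{b\ne a}y_{ab},\qquad
y_{\bullet\bullet}=\csum_{(a,b)}y_{ab}=\frac12\csum_ay_{a\bullet}.
$$
These are linear combinations of the entries with indices at most $n+2$, with
coefficients bounded in terms of $n$ only.

The centered sum is what appears when a Gibbs average is differentiated. If $f$
is a nonrandom function of finitely many replicas, the quotient rule gives
$\partial_\sigma\Omega(f)=\csum_c\Omega(f\,\mathbf 1_{\{\sigma^c=\sigma\}})$.
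Using this twice in (\ref{ibp}), we find
\begin{equation}
\label{deriv}
\frac d{d\theta}\med f=\frac12\csum_c\csum_d\med{fV_{cd}}
=\csum_{(c,d)}\med{fV_{cd}},
\end{equation}
provided that $V(\sigma,\sigma)$ is constant, so that the terms $c=d$ drop out by
(\ref{rules}).

Now fix $s\ge2$ and a real symmetric array $u$, with $u_{ab}=0$ unless
$a,b\le s$. Write $u\xi=\sum_{a<b}u_{ab}\xi_{ab}$ and define, for all $a\ne b$,
$$
\phi(u)=\med{e^{iu\xi}},\qquad\psi_{ab}(u)=\med{\xi_{ab}\,e^{iu\xi}},\qquad
w_{ab}=iu_{ab}\,\phi+t\,\psi_{ab}.
$$
The arrays $\psi$ and $w$ are invariant under permutations of the indices larger
than $s$. Let $M=1+\med{\xi_{12}^2}$. The letter $K$ denotes constants which
depend only on $t,x,h,\bar q,s$ and an upper bound for the $|u_{ab}|$. The sign
$\simeq$ means that the two sides differ by at most $KM/\sqrt N$.

\begin{teo}
\label{teocavity}
For all $t,x\ge0$, $h\in\mathbb R$ and $a\ne b$,
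\begin{equation}
\label{cavity}
\psi_{ab}\simeq Y_0\,w_{ab}+D_0\,(w_{a\bullet}+w_{b\bullet})
+C_0\,w_{\bullet\bullet}.
\end{equation}
\end{teo}

By symmetry we may assume $a,b\le s+2$. Put
$$
\epsilon_{cd}=\sigma_N^c\sigma_N^d,\qquad
\eta_{cd}=\xi_{cd}-\frac{\epsilon_{cd}}{\sqrt N},\qquad F=e^{iu\eta},
$$
so that $\eta$ and $F$ do not involve the last site. For $0\le\theta\le1$, let
$\nu_\theta$ be the quenched average obtained by replacing, in (\ref{H}), each
$J_{iN}$ with $\sqrt\theta\,J_{iN}$, and $\sqrt x\,J_N$ with
$\sqrt{x_0-\theta t\bar q}\,J_N$. Then $\nu_1=\med{\cdot}$ and
$V_{cd}=t\,\epsilon_{cd}\,\eta_{cd}/\sqrt N$, so (\ref{deriv}) becomes
\begin{equation}
\label{dnu}
\frac d{d\theta}\nu_\theta(f)=\frac t{\sqrt N}\csum_{(c,d)}
\nu_\theta(f\,\epsilon_{cd}\,\eta_{cd}).
\end{equation}

Under $\nu_0$ the last site is independent of the others. Given $J_N$, the spins
$\sigma_N^c$ are independent, with mean $m(J_N)$. Hence
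$\nu_0(\epsilon_{ab})=\bar q$, and
$$
L^0_{ab,cd}\equiv\nu_0\big((\epsilon_{ab}-\bar q)\,\epsilon_{cd}\big)
$$
equals $1-\bar q^2$, $\bar q-\bar q^2$ or $q_4-\bar q^2$ when the two pairs share
two, one or no indices. In other words, $L^0$ is given by (\ref{L}) with
$Y_0,D_0,C_0$ in place of $Y,D,C$.

Next we compare different values of $\theta$. Since $|\eta_{cd}|\le2\sqrt N$,
Eq.~(\ref{dnu}) gives
$|\frac d{d\theta}\nu_\theta(\eta_{12}^2)|\le K\nu_\theta(\eta_{12}^2)$, and
therefore
$$
\nu_\theta(\eta_{12}^2)\le K\nu_1(\eta_{12}^2)\le KM .
$$
Suppose that $f$ depends on at most $s+4$ replicas, and that
$|f|\le2(1+|\eta_{cd}|)$ for some $c\ne d$. By the Cauchy-Schwarz inequality, the
right side of (\ref{dnu}) is then at most $KM/\sqrt N$ in modulus, so that
$\nu_\theta(f)\simeq\nu_0(f)$ uniformly in $\theta$. Passing from $\theta$ to
$0$, factorizing there, and passing from $0$ to $1$, we obtain
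\begin{equation}
\label{factor}
\nu_\theta\big((\epsilon_{ab}-\bar q)\,\epsilon_{cd}\,f\big)\simeq
L^0_{ab,cd}\,\med f\qquad\mbox{for }f=F\mbox{ and }f=\eta_{cd}F .
\end{equation}
Also, $\med F\simeq\phi$ and $\med{\eta_{cd}F}\simeq\psi_{cd}$, because the
entries of $\xi-\eta$ have modulus $1/\sqrt N$.

The sites are exchangeable under $\med{\cdot}$, and
$e^{iu\xi}=F\,(1+iu\epsilon/\sqrt N+O(1/N))$. Thus
\begin{align*}
\psi_{ab}&=\sqrt N\,\med{(\epsilon_{ab}-\bar q)\,e^{iu\xi}}\\
&\simeq\sqrt N\,\nu_1\big((\epsilon_{ab}-\bar q)F\big)
+i\sum_{c<d}u_{cd}\,\nu_1\big((\epsilon_{ab}-\bar q)\,\epsilon_{cd}F\big).
\end{align*}
As $\nu_0((\epsilon_{ab}-\bar q)F)=0$, Eq.~(\ref{dnu}) shows that the first term
equals
$$
t\int_0^1\csum_{(c,d)}
\nu_\theta\big((\epsilon_{ab}-\bar q)\,\epsilon_{cd}\,\eta_{cd}F\big)\,d\theta .
$$
Applying (\ref{factor}) to both terms gives
$$
\psi_{ab}\simeq\csum_{(c,d)}L^0_{ab,cd}\,w_{cd},
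$$
which is (\ref{cavity}) once the Kronecker symbols in $L^0$ are summed.
\hfill$\Box$

\section{Gaussian limit for the overlaps}
\label{clt}

Solving (\ref{cavity}) gives the following estimate.

\begin{teo}
\label{rate}
If $tY_0<1$, then for every $N$
$$
\left|\med{e^{iu\xi}}-e^{-(Lu,u)/2}\right|\le
K\,\frac{1+\med{\xi_{12}^2}}{\sqrt N},
$$
where $(Lu,u)=\sum_{a<b}\sum_{c<d}L_{ab,cd}\,u_{ab}u_{cd}$ and $K$ does not
depend on $N$.
\end{teo}

Apply $\csum_{b\ne a}$ to (\ref{cavity}), and then $\frac12\csum_a$ to the
result. Both operations preserve $\simeq$, since the error is itself an array
invariant under permutations of the indices larger than $s$. From (\ref{rules})
and $\csum_{b\ne a}w_{b\bullet}=2w_{\bullet\bullet}-w_{a\bullet}$, we get
$$
\psi_{a\bullet}\simeq\kappa\,w_{a\bullet}+(2D_0-C_0)\,w_{\bullet\bullet},
\qquad
\psi_{\bullet\bullet}\simeq\kappa\,w_{\bullet\bullet}.
$$
Recall that $w=iu\phi+t\psi$ and $t\kappa\le tY_0<1$. The second relation, and
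then the first, give
$$
w_{\bullet\bullet}\simeq i\phi\,\frac{u_{\bullet\bullet}}{1-t\kappa},\qquad
w_{a\bullet}\simeq i\phi\left(\frac{u_{a\bullet}}{1-t\kappa}
+\frac{t(2D_0-C_0)\,u_{\bullet\bullet}}{(1-t\kappa)^2}\right).
$$
Substituting in (\ref{cavity}), and using $1-t\kappa-2tD_0=1-tY_0$, we find
$$
(1-tY_0)\,\psi_{ab}\simeq i\phi\left(Y_0u_{ab}
+\frac{D_0(u_{a\bullet}+u_{b\bullet})}{1-t\kappa}
+\frac{(1-tY_0)C_0+4tD_0^2}{(1-t\kappa)^2}\,u_{\bullet\bullet}\right).
$$
Since $u$ has finite support, $u_{a\bullet}$ and $u_{\bullet\bullet}$ are
ordinary sums. In view of (\ref{YDC}) and (\ref{L}), we have shown that
$$
\psi_{ab}(u)\simeq i\,(Lu)_{ab}\,\phi(u).
$$
Consequently, uniformly for $0\le r\le1$,
$$
\frac d{dr}\phi(ru)=i\sum_{a<b}u_{ab}\,\psi_{ab}(ru)\simeq-r\,(Lu,u)\,\phi(ru).
$$
Multiply by $e^{r^2(Lu,u)/2}$ and integrate over $[0,1]$. As $\phi(0)=1$, this
proves Theorem \ref{rate}. \hfill$\Box$

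\medskip

If $t<t_c$, then $tY_0<1$ by (\ref{stable}), and $\med{\xi_{12}^2}$ is bounded by
Theorem \ref{bound}. Hence, for every $u$,
\begin{equation}
\label{final}
\med{e^{iu\xi}}=e^{-(Lu,u)/2}+O(N^{-1/2}),
\end{equation}
and Theorem \ref{main} follows from L\'evy's continuity theorem. \hfill$\Box$

\medskip

We add a consequence which relies on an outside result, and which is not used
elsewhere. Theorem 1.1 of the preprint \cite{kn} states that
$\sup_N\med{\xi_{12}^2}<\infty$ when $x=0$, $t>0$, $h>0$ and $tY_0<1$. Combined
with Theorem \ref{rate}, it gives (\ref{final}) for these parameters as well. The
limit theorem proved in \cite{kn} for $\xi_{12}$ thus holds jointly for all the
overlaps.

\section{Gaussian limit for the free energy}
\label{free}

For Theorem \ref{teofree} we follow \cite{gt}, and return to the path of Section
\ref{second}. Let $u$ now be a real number, and put
$$
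f_\tau=\frac1{\sqrt N}\left(\ln Z_\tau-N\int\ell\,d\mu
-\frac{N\tau}4(1-\bar q)^2\right),\qquad\chi(\tau)=E\,e^{iuf_\tau}.
$$
By (\ref{Vpath}), $V_{11}-V_{12}=\frac12(N(1-\bar q)^2-\xi_{12}^2)$. When this is
inserted in (\ref{ibplog}), its constant part cancels the derivative of the
centering term in $f_\tau$. What remains is
$$
\chi'(\tau)=\frac{u^2}4\left(\bar q^2+\frac1N\right)\chi(\tau)
-\left(\frac{iu}{4\sqrt N}+\frac{u^2}{4N}\right)
E\left[e^{iuf_\tau}\,\Omega_\tau(\xi_{12}^2)\right].
$$
By Theorem \ref{bound}, the right side is
$\frac14u^2\bar q^2\chi(\tau)+O(N^{-1/2})$, uniformly in $\tau$. Therefore
$$
\chi(t)=e^{u^2\bar q^2t/4}\,\chi(0)+O(N^{-1/2}).
$$
Finally, $f_0=N^{-1/2}\sum_i(\ell(J_i)-\int\ell\,d\mu)$, so the classical central
limit theorem gives $\chi(0)\to\exp(-u^2\,{\rm Var}_\mu(\ell)/2)$. Another
application of L\'evy's theorem concludes the proof. \hfill$\Box$

\section{Concluding remarks}
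\label{end}

The proof separates the roles of the two high temperature conditions. The
condition $t<t_c$ serves to bound the second moment of the rescaled overlap. Once
such a bound is known, the joint Gaussian limit requires only $tY_0<1$. Indeed,
by Theorem \ref{rate}, the weaker estimate $\med{\xi_{12}^2}=o(\sqrt N)$ would
already be enough. It would be interesting to know whether this estimate has a
proof as short as that of Section \ref{second} in the whole region treated in
\cite{kn}. On the Almeida-Thouless line itself $Y$ diverges, and the present
argument gives no limit theorem.

\end{document}
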